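# Count then Bet: A Short Proof of the Learned Intervention Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor that decides when to stop an autonomous agent can be trained and calibrated on the same runs. Chen et al. (2026) establish this for their method LeBet, bounding false intervention and missed detection conditionally on the training data. However, their proof passes through fifteen lemmas, including the Hoeffding–Serfling inequality as a quoted result. We prove all five parts of their theorem, with the same assumptions and constants, from two propositions whose proofs take a few lines each. The first is a counting argument that bounds the tail of the error count by one hypergeometric probability. The second is the classical betting inequality for binary outcomes, and every exponential bound follows from it by a choice of stake. No concentration result is quoted.

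**Keywords:** agent intervention, testing by betting, finite exchangeability, algorithmic stability

## 1. Introduction

A runtime monitor watches an agent and decides whether to interrupt it. Once the monitor has been learned, its user cares about its error rates given the data on which it was trained.

Such training-conditional guarantees are usually obtained in one of two ways. The first holds out a calibration set (Vovk, 2013). The second reuses the training data and asks the learner to be stable (Liang and Barber, 2025). Chen et al. (2026, Theorem 5) carry the second approach over to finitely exchangeable trajectories and combine it with a betting rule. Theirs is the only proof of this theorem that we know of. It constructs equivariant conditional expectations, dominates the error count by a rank statistic, converts that statistic into a sampling problem, and develops several martingale tail bounds. This leads us to ask: *How much of this machinery do the guarantees need?*

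We show that one counting argument and one betting inequality suffice.

1. **A direct bound on the error count (Proposition 3).** Many errors force a set of top-scoring trajectories to contain few training points. This set is fixed before the training subset is drawn, so the resulting probability is hypergeometric.
2. **One source of concentration (Proposition 4).** A single classical inequality handles sampling without replacement, mean estimation, false intervention, and detection. The last two become one statement, used with stakes of opposite sign.
3. **The full theorem (Theorem 5).** Appendices A–C contain the whole proof. They use no lemma of Chen et al.

## 2. Preliminaries

We write $[n]:=\{1,\dots,n\}$ and $[a]_+:=\max\{a,0\}$. The $k$th smallest of the numbers $(v_i)_{i\in\mathcal I}$ is $(v_i)_{(k:\mathcal I)}$. The uniform law on $k$-subsets of $[k+h]$ is $\mathbb Q_{k,h}$. For $z\in\mathbb R$ and $p,h\in[0,1]$, put
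$$
\psi_z(p):=\log(1-p+pe^z),\qquad \mathrm{kl}(h,p):=h\log\frac hp+(1-h)\log\frac{1-h}{1-p},
$$
with $\mathrm{kl}(p,p)=0$. The function $\psi_z$ is concave. It is nondecreasing if $z\ge0$ and nonincreasing if $z\le0$.

Fix a monitoring window $\mathcal W:=\{T_0,\dots,T_1\}$ with $1<T_0<T_1$. For $\gamma\in(0,1)$, put
$$
a_t(\gamma):=\sqrt{\frac{2\log(1/\gamma)}t},\qquad
r_t(\gamma):=\min\left\{\frac{1+T_0/t}4\,a_{T_0}\!\Big(\frac\gamma2\Big),\ \frac12\,a_t\!\Big(\frac\gamma{2|\mathcal W|}\Big)\right\}.
$$

## 3. Problem Statement: The LeBet Model

This section restates the setting of Chen et al. in lighter notation.

**Data.** A trajectory $\omega_i$ has a label $Y_i\in\{0,1\}$ and histories $Z_{0,i},Z_{1,i},\dots$, each containing the previous one. The sample $\mathbf D=(\omega_i)_i$ consists of a next trajectory $\omega_\star$ and, for each label $y$:

- $n_y\ge1$ training trajectories, indexed by a fixed set $\mathcal I_{\mathrm{in},y}$;
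- $m_y\ge1$ extension trajectories, indexed by a fixed set $\mathcal I_{\mathrm{out},y}$.

Put $\mathcal I_y:=\mathcal I_{\mathrm{in},y}\cup\mathcal I_{\mathrm{out},y}$. The vector $\mathbf I_{\mathrm{in}}$ lists the training indices of both classes, and $\mathbf D_{\mathrm{in}}$ is the corresponding subsample. Both values of $Y_\star$ are assumed to have positive probability, and $\mathbb P_y:=\mathbb P(\cdot\mid Y_\star=y)$.

**Assumption 1 (Finite exchangeable extension).** *For each $y$, the law of $\mathbf D$ under $\mathbb P_y$ is unchanged by permuting the coordinates in $\mathcal I_y\cup\{\star\}$, and by permuting those in $\mathcal I_{1-y}$.*

**Scores.** A monitor $X$ is a sequence of measurable $\{0,1\}$-valued functions $X_t$ of the history at time $t$. The learner is a measurable, permutation-invariant map from samples to a finite class of monitors. LeBet uses OR-of-AND rule sets, but their form plays no role here.

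Let $\mathbf I$ list $n_0$ indices from $\mathcal I_0$ and $n_1$ from $\mathcal I_1$. For $i\in\mathcal I_y\cup\{\star\}$, let $\mathbf D_{\mathbf I}^{-i}$ be the subsample indexed by $\mathbf I$, with index $i$ removed if present. With $X$ the monitor learned from $\mathbf D_{\mathbf I}^{-i}$, define
$$
\widehat\mu_{t,i}(\mathbf I):=\frac1t\sum_{u=1}^tX_u(Z_{u,i}),\qquad
\mu_{t,y,i}(\mathbf I):=\frac1t\sum_{u=1}^t\mathbb E_y\big[X_u(Z_{u,i})\mid \mathbf D_{\mathbf I}^{-i},Z_{u-1,i}\big].
$$
The score of trajectory $i$ is $S_{y,i}(\mathbf I):=\max_{t\in\mathcal W}(-1)^y\mu_{t,y,i}(\mathbf I)$. An omitted argument $\mathbf I$ always means $\mathbf I_{\mathrm{in}}$.

**Assumption 2 (Leave-one-out stability).** *Let $\pi$ be independent of $\mathbf D$ and uniform among the permutations preserving $\mathcal I_0$ and $\mathcal I_1$. There are constants $B$ and $\theta_0,\theta_1,\kappa\in[0,1)$ such that $\mathbb P(\mathcal E^c)\le\kappa$, where*
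$$
\mathcal E:=\bigcap_{y\in\{0,1\}}\Big\{\big|\{i\in\mathcal I_y:|S_{y,i}(\pi(\mathbf I_{\mathrm{in}}))-S_{y,i}|>B\}\big|\le(n_y+m_y)\theta_y\Big\}.
$$

The assumption forces $B\ge0$. Put $\kappa_y:=\kappa/\mathbb P(Y_\star=y)$, so that $\mathbb P_y(\mathcal E^c)\le\kappa_y$.

**Errors.** Fix $\epsilon_y\in[0,1)$ and put
$$
\ell_y:=\lfloor n_y\epsilon_y\rfloor,\qquad k_y:=n_y-\ell_y,\qquad b_y:=\lfloor(n_y+m_y)\theta_y\rfloor .
$$
Let $c_y(\mathbf I)$ be the $k_y$th smallest score $S_{y,i}(\mathbf I)$ over the class-$y$ entries $i$ of $\mathbf I$. The error events and the error count are
$$
\mathcal V_{y,i}(\mathbf I):=\{S_{y,i}(\mathbf I)>c_y(\mathbf I)+2B\},\qquad
C_y(\mathbf I):=\sum_{i\in\mathcal I_y,\ i\notin\mathbf I}\mathbf 1\{\mathcal V_{y,i}(\mathbf I)\}.
$$

**Intervention.** Fix $\alpha\in(0,1)$. The evidence on the next trajectory and the intervention time are
$$
E_t(z,p):=\exp\big(t\{z\widehat\mu_{t,\star}-\psi_z(p)\}\big),\qquad
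\widehat\tau:=\inf\{t\in\mathcal W:E_t(\widehat\lambda,\widehat p)\ge1/\alpha\},
$$
with $\inf\emptyset=\infty$. LeBet computes the reference $\widehat p\in[0,1]$ and the stake $\widehat\lambda\in(0,\infty)$ from $\mathbf D_{\mathrm{in}}$ by particular formulas. We allow any measurable functions of $\mathbf D_{\mathrm{in}}$ with these ranges, which covers those formulas and their fallback $(1,1)$.

## 4. Motivation: Count then Bet

Suppose for a moment that $B=0$ and that the scores are distinct and do not depend on the training subset. Then $c_y$ is the $(\ell_y+1)$st largest training score in class $y$. There are at least $j$ errors exactly when at most $\ell_y$ of the $\ell_y+j$ largest scores belong to training trajectories. By exchangeability, this event has a hypergeometric probability.

Two obstacles separate this classical observation from the theorem.

1. **How to allow refitting.** Both the scores and the threshold change with the training subset. We show that the same set of $\ell_y+j$ top scores still works, provided it may contain $b_y$ more training points.
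2. **How to obtain the exponential bounds.** The theorem has bounds for a random subset, for the training trajectories, and for the next trajectory. Each concerns binary outcomes revealed one at a time, so we can bet on all of them in the same way.

## 5. Counting and Betting

**Proposition 3 (Counting).** *Let $(x_i)$ and $(x_i')$ be real numbers on a finite index set, with $|x_i-x'_i|\le B$ for all but at most $b$ indices. Let $A$ consist of $\ell+j$ indices with the largest $x_i$, with ties broken arbitrarily. Then, for every subset $K$ and every $c\in\mathbb R$,*
$$
|\{i\in K:x'_i>c\}|\le\ell\ \text{ and }\ |\{i\notin K:x'_i>c+2B\}|\ge j
\quad\Longrightarrow\quad|A\cap K|\le\ell+b .
$$

*Proof.* Given in Appendix A. ∎

Neither $x'$ nor $c$ appears in the conclusion, so their dependence on $K$ is harmless.

**Proposition 4 (Betting).** *Let $X_1,\dots,X_T$ be binary and adapted to $(\mathcal F_t)_{t\ge0}$, and put $p_t:=\mathbb E[X_t\mid\mathcal F_{t-1}]$. For real $\mathcal F_{t-1}$-measurable stakes $z_t$, let $\Lambda_t:=\sum_{u=1}^t\{z_uX_u-\psi_{z_u}(p_u)\}$.*

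1. *If $\mathcal H\subseteq\mathcal F_0$ and $\gamma>0$ is $\mathcal H$-measurable, then $\mathbb P\big(\max_{t\in[T]}\Lambda_t\ge\log(1/\gamma)\mid\mathcal H\big)\le\gamma$.*
2. *For every $t$, $\Lambda_t\ge\sum_{u=1}^t\{z_u(X_u-p_u)-z_u^2/8\}$.*

*Proof.* Given in Appendix B. ∎

The two parts are instances of Ville's inequality (Ville, 1939) and Hoeffding's lemma (Hoeffding, 1963).

## 6. Learned Intervention Guarantees

Fix $\beta\in(0,1)$. For $\mathcal K=\{i_1<\dots<i_{n_y}\}\sim\mathbb Q_{n_y,m_y}$, put $J^a:=i_{a+1}-a-1$. Let $W_y:=\min\{1,(J^{\ell_y+b_y}+b_y)/m_y\}$ if $b_y<k_y$, and $W_y:=1$ otherwise. The learning error is
$$
\delta_y(\beta):=\min_{0\le u\le1}\left\{u+\frac{\mathbb E[W_y-u]_++(1-u)\kappa_y}\beta\right\},\tag{1}
$$
where $\mathbb E[\,\cdot\,]_+$ is the expectation of the positive part. The observable scores and levels are
$$
\widehat S_{y,i}:=\max_{t\in\mathcal W}\Big\{(-1)^y\widehat\mu_{t,i}+r_t\Big(\frac\beta{2n_y}\Big)\Big\},\qquad
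\widehat q_y:=\min\big\{1-y,\ (\widehat S_{y,i})_{(k_y:\mathcal I_{\mathrm{in},y})}+2B\big\}.
$$
Since $r_t>0$ and $B\ge0$, we have $\widehat q_0\in(0,1]$ and $-\widehat q_1\in[0,1)$. The betting errors are
$$
\begin{aligned}
e_0&:=\alpha\exp(T_1[d]_+-T_0[-d]_+), & d&:=\psi_{\widehat\lambda}(\widehat q_0)-\psi_{\widehat\lambda}(\widehat p),\\
e_{1,t}&:=\exp(-t\,\mathrm{kl}(h_t,-\widehat q_1)), & h_t&:=\min\big\{-\widehat q_1,\ \widehat\lambda^{-1}\big(\psi_{\widehat\lambda}(\widehat p)+t^{-1}\log(1/\alpha)\big)\big\}.
\end{aligned}
$$

**Theorem 5 (Chen et al., 2026, Theorem 5).** *In the setting of Section 3, under Assumptions 1 and 2, the following hold for each $y$ and $s>0$.*

1. $\mathbb P_y(\mathcal V_{y,\star}\mid\mathbf D_{\mathrm{in}})=\mathbb E_y[C_y/m_y\mid\mathbf D_{\mathrm{in}}]$, *$\mathbb P_y$-almost surely.*
2. $\mathbb P_y\Big(C_y/m_y>\epsilon_y+\theta_y\frac{(n_y+m_y)^2}{n_ym_y}+s\Big)\le e^{-2n_ym_ys^2/(n_y+m_y+2)}+\kappa_y$.
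3. $\mathbb P_y\big(\mathbb P_y(\mathcal V_{y,\star}\mid\mathbf D_{\mathrm{in}})>\delta_y(\beta)\big)\le\beta$.
4. $\mathbb P_0\big(\mathbb P_0(\widehat\tau<\infty\mid\mathbf D_{\mathrm{in}})>\delta_0(\beta/2)+e_0\big)\le\beta$.
5. $\mathbb P_1\big(\exists t\in\mathcal W:\mathbb P_1(\widehat\tau>t\mid\mathbf D_{\mathrm{in}})>\delta_1(\beta/2)+e_{1,t}\big)\le\beta$.

*Proof.* Given in Appendix C. ∎

The main step is the following consequence of Proposition 3:
$$
\mathbb P_y(C_y\ge j)\le\mathbb Q_{n_y,m_y}\big(|\mathcal K\cap[\ell_y+j]|\le\ell_y+b_y\big)+\kappa_y,\qquad j\in[m_y].\tag{2}
$$
Bounding its right side gives part (2), and integrating it gives part (3). The table compares our argument with Appendices G, H, and J of Chen et al.

| Step | Original proof | This proof |
|---|---|---|
| Symmetry of scores | Builds special versions of the conditional means by group averaging | Equality in law, valid for any versions |
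| Error count | Transfers the training budget to reference scores, then dominates by a rank statistic | One dichotomy about a fixed set |
| Part (2) | Converts the rank statistic to a prefix count and quotes Hoeffding–Serfling | Bets directly on the count in equation (2) |
| Part (3) | Conditional Jensen, Markov, and a degenerate case | Conditions on the bad event |
| Parts (4) and (5) | Separate martingale bounds and a duality lemma | One inequality with a signed stake |

We keep four ideas of Chen et al.: the swap that proves part (1), the average over random exchanges, the comparison of scores at the level $c+B$, and the union bound over leave-one-out estimates.

## 7. Related Work

Bian and Barber (2023) show that training-conditional coverage can fail when data are reused. Liang and Barber (2025) restore it for independent data and stable learners, by counting errors on an enlarged sample and comparing with reference scores. That strategy underlies both the original proof and ours. For fixed scores, the law of the error count is the classical law of exceedances (Gumbel and von Schelling, 1950), studied in conformal prediction by Marques F. (2023) and Gazin et al. (2024). Proposition 3 is a perturbed form of the identity behind that law. The objective in (1) is the conditional value-at-risk formula of Rockafellar and Uryasev (2002) with a term for instability, and our proof of part (3) adapts the usual comparison of a quantile with a tail mean.

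The stakes we use are also known. The weights $1/(N-t)$ in Appendix C.3 are those of Serfling (1974). See also Bardenet and Maillard (2015), and Lee and Kim (2026, Lemma 4) for the hypergeometric case. Waudby-Smith and Ramdas (2020) treat sampling without replacement with predictable stakes. Howard et al. (2020) systematically derive fixed-time and time-uniform bounds from one exponential supermartingale.

## 8. Discussion

Stability enters the proof once, through Proposition 3, and the resulting bound (2) is an equality in the ideal case of Section 4 with $\theta_y=\kappa=0$. In that case part (2) of the theorem is itself a hypergeometric tail bound, so some estimate like the one in Appendix C.3 is unavoidable. The proof of (2) uses the reference scores only as functions of the full sample. It therefore applies to other calibration methods whose refitted scores are exchangeable and stay close to some such reference.

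## AI Disclosure

This paper was written by an AI system. Its proofs have not been machine-checked.

## Appendix A. Proof of Proposition 3

Call $i$ *stable* if $|x_i-x'_i|\le B$. Because $A$ collects the largest values, it is either contained in $\{i:x_i>c+B\}$ or contains that set.

In the first case, every stable $i\in A$ has $x'_i>c$, so $|A\cap K|\le\ell+b$. In the second case, $A$ contains every stable $i$ with $x'_i>c+2B$, so $|A\setminus K|\ge j-b$. Since $|A|=\ell+j$, this is the same conclusion. ∎

## Appendix B. Proof of Proposition 4

For part (1), binary outcomes give $\mathbb E[e^{z_tX_t}\mid\mathcal F_{t-1}]=e^{\psi_{z_t}(p_t)}$. Hence $\mathbb E[e^{\Lambda_T}\mid\mathcal H]=1$ for every choice of stakes. Set the stakes to zero after the first $t\ge1$ with $\Lambda_t\ge\log(1/\gamma)$. The new stakes are still predictable, and they freeze $\Lambda$ at that time because $\psi_0=0$. Markov's inequality for the new $e^{\Lambda_T}$ proves the claim.

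For part (2), the map $z\mapsto\psi_z(p)$ has value $0$ and slope $p$ at $z=0$. Its second derivative is $w(1-w)\le1/4$, where $w=pe^z/(1-p+pe^z)$. Thus $\psi_z(p)\le zp+z^2/8$. ∎

## Appendix C. Proof of Theorem 5

We proceed in four steps.

1. Exchangeability and counting give part (1) and equation (2).
2. Integrating (2) gives part (3).
3. Betting on a random subset gives part (2).
4. Betting on trajectories gives parts (4) and (5).

Fix $y$, work under $\mathbb P_y$, and drop the subscript $y$ except in $\kappa_y$. Put $N:=n+m$, $H:=C/m$, $\mathbb Q:=\mathbb Q_{n,m}$, and $\rho:=\mathbb P(\mathcal V_\star\mid\mathbf D_{\mathrm{in}})$. Relations between random variables hold almost surely.

### C.1 Exchangeability and Counting

If $\mathbb E[\xi\mid\eta]=g(\eta)$ and $(\xi',\eta')$ has the law of $(\xi,\eta)$, then $\mathbb E[\xi'\mid\eta']=g(\eta')$. Let $\pi$ be any fixed product of the permutations in Assumption 1, and apply this fact to the conditional means defining the scores. It shows that evaluating $S_i$ on the permuted sample $(\omega_{\pi(i')})_{i'}$ gives $S_{\pi(i)}(\pi(\mathbf I_{\mathrm{in}}))$. Therefore, with $i$ ranging over $\mathcal I\cup\{\star\}$,
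$$
\big(\mathbf D_{\mathrm{in}},(S_i)_i\big)\overset d=\big(\mathbf D_{\pi(\mathbf I_{\mathrm{in}})},(S_{\pi(i)}(\pi(\mathbf I_{\mathrm{in}})))_i\big).\tag{3}
$$
When $\pi$ swaps $\star$ with some $i\in\mathcal I_{\mathrm{out}}$, equation (3) gives $\mathbb P(\mathcal V_i\mid\mathbf D_{\mathrm{in}})=\rho$. Averaging over $i\in\mathcal I_{\mathrm{out}}$ proves **part (1)**.

Now let $\pi$ be the random permutation of Assumption 2. By (3) and independence, $C(\pi(\mathbf I_{\mathrm{in}}))$ has the law of $C$. For $j\in[m]$, apply Proposition 3 on $\mathcal I$ with
$$
x_i=S_i,\qquad x'_i=S_i(\pi(\mathbf I_{\mathrm{in}})),\qquad K=\pi(\mathcal I_{\mathrm{in}}),\qquad c=c(\pi(\mathbf I_{\mathrm{in}})),
$$
breaking ties by index. At most $n-k=\ell$ indices in $K$ have $x'_i>c$, so
$$
\{C(\pi(\mathbf I_{\mathrm{in}}))\ge j\}\cap\mathcal E\subseteq\{|A\cap K|\le\ell+b\}.
$$
The set $A$ has size $\ell+j\le N$ and depends only on $\mathbf D$. The set $K$ is a uniform $n$-subset of $\mathcal I$, independent of $\mathbf D$. Hence $|A\cap K|$ has the law of $|\mathcal K\cap[\ell+j]|$. Since $\mathbb P(\mathcal E^c)\le\kappa_y$, this proves (2).

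### C.2 Training-Conditional Coverage

The event on the right of (2) equals $\{W\ge j/m\}$. Indeed, both are certain if $b\ge k$, and otherwise both say that $i_{\ell+b+1}>\ell+j$.

For $w\in[0,1)$, taking $j=\lfloor mw\rfloor+1$ in (2) therefore gives $\mathbb P(H>w)\le\mathbb Q(W>w)+\kappa_y$. Let $u$ attain the minimum in (1), and integrate over $w\in[u,1)$:
$$
\mathbb E[H-u]_+\le\mathbb E[W-u]_++(1-u)\kappa_y.\tag{4}
$$
The event $F:=\{\rho>\delta(\beta)\}$ is determined by $\mathbf D_{\mathrm{in}}$. If $\mathbb P(F)>\beta$, then part (1) yields
$$
\delta(\beta)<\mathbb E[\rho\mid F]=\mathbb E[H\mid F]\le u+\frac{\mathbb E[H-u]_+}\beta\overset{(4)}\le\delta(\beta).
$$
This contradiction proves **part (3)**.

### C.3 Extension Error

Let $w:=\epsilon+\theta N^2/(nm)+s$. Since $H\le1$, we may assume $w<1$. Take $j=\lfloor mw\rfloor+1$ and $A=[\ell+j]$, so that $\{H>w\}=\{C\ge j\}$. As $\ell\le n\epsilon$ and $b\le N\theta$, the event on the right of (2) implies
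$$
\Delta:=\frac{|A\setminus\mathcal K|}m-\frac{|A\cap\mathcal K|}n\ge\frac{j-b}m-\frac{\ell+b}n>s.
$$

To bound $\mathbb Q(\Delta>s)$, generate the smaller of $\mathcal K$ and its complement by $\nu:=\min\{n,m\}$ draws without replacement from $[N]$. Let $X_t$ indicate that draw $t$ lies in $A$. For $t\le\nu+1$, let $p_t$ be the proportion of the $N-t+1$ undrawn elements that lie in $A$. For $t\le\nu$, this is the conditional mean of $X_t$, and $(N-t)p_{t+1}=(N-t+1)p_t-X_t$. Thus
$$
\sum_{t=1}^\nu\frac{X_t-p_t}{N-t}=p_1-p_{\nu+1}=\pm\frac\nu N\Delta,\tag{5}
$$
with the plus sign if the complement is drawn and the minus sign otherwise. Since $N-t\ge N/2$ for $t\le\nu$,
$$
\Sigma:=\sum_{t=1}^\nu\frac1{(N-t)^2}\le\Big(1+\frac2N\Big)\sum_{t=1}^\nu\frac1{(N-t)(N-t+1)}=\frac{(N+2)\nu}{N^2(N-\nu)}.\tag{6}
$$
Use the stakes $z_t=\pm\zeta/(N-t)$, with the sign in (5) and $\zeta:=4\nu s/(N\Sigma)$. On $\{\Delta>s\}$, Proposition 4(2) gives
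$$
\Lambda_\nu\overset{(5)}\ge\frac{\zeta\nu s}N-\frac{\zeta^2\Sigma}8=\frac{2\nu^2s^2}{N^2\Sigma}\overset{(6)}\ge\frac{2nms^2}{N+2}.
$$
By Proposition 4(1), $\mathbb Q(\Delta>s)\le e^{-2nms^2/(N+2)}$. Substituting into (2) proves **part (2)**.

### C.4 Intervention Guarantees

On trajectory $i$, we apply Proposition 4 to the monitor learned from $\mathbf D_{\mathrm{in}}^{-i}$, with $\mathcal F_t=\sigma(\mathbf D_{\mathrm{in}}^{-i},Z_{t,i})$ and $T=T_1$. The running averages of $X_t$ and $p_t$ are then $\widehat\mu_{t,i}$ and $\mu_{t,i}$.

*Training trajectories.* Let $i\in\mathcal I_{\mathrm{in}}$, $v\in\mathcal W$, $\gamma\in(0,1)$, and $a:=a_v(\gamma)$. The constant stake $-2a(-1)^y$ gives
$$
\Lambda_t\ge2at(-1)^y(\mu_{t,i}-\widehat\mu_{t,i})-ta^2/2.
$$
Since $\log(1/\gamma)=va^2/2$, it follows that
$$
\mathbb P\Big(\exists t\in\mathcal W:(-1)^y(\mu_{t,i}-\widehat\mu_{t,i})>\frac{1+v/t}4\,a_v(\gamma)\Big)\le\gamma.
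$$
Use this once with $(v,\gamma)=(T_0,\beta/(4n))$, and once for each $v\in\mathcal W$ with $\gamma=\beta/(4n|\mathcal W|)$. At time $t$, the first boundary and the boundary with $v=t$ are the two terms in $r_t(\beta/(2n))$. A union bound, also over $i$, shows that with probability at least $1-\beta/2$ we have $S_i\le\widehat S_i$ for every $i\in\mathcal I_{\mathrm{in}}$.

Let $G$ be the event that these $n$ inequalities hold and $\rho\le\delta(\beta/2)$. It is determined by $\mathbf D_{\mathrm{in}}$, and part (3) gives $\mathbb P(G)\ge1-\beta$.

*The next trajectory.* On $G\setminus\mathcal V_\star$, we have $S_\star\le(\widehat S_i)_{(k:\mathcal I_{\mathrm{in}})}+2B$. Also $S_\star\le1-y$ always, so $S_\star\le\widehat q$ on this event. With $q:=(-1)^y\widehat q$, this says that $(-1)^y(\mu_{t,\star}-q)\le0$ for all $t\in\mathcal W$.

Take a stake $z$ that is constant in time, depends only on $\mathbf D_{\mathrm{in}}$, and satisfies $(-1)^yz\ge0$. On $G\setminus\mathcal V_\star$, concavity and monotonicity of $\psi_z$ give
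$$
\sum_{u=1}^t\psi_z(p_u)\le t\psi_z(\mu_{t,\star})\le t\psi_z(q),\qquad t\in\mathcal W,
$$
and hence $\log E_t(z,q)\le\Lambda_t$. Apply Proposition 4(1) with $\mathcal H=\sigma(\mathbf D_{\mathrm{in}})$. For every $\mathcal H$-measurable $\gamma>0$,
$$
\mathbb P\big(\exists t\in\mathcal W:E_t(z,q)\ge1/\gamma\mid\mathbf D_{\mathrm{in}}\big)\le\rho+\gamma\le\delta(\beta/2)+\gamma\quad\text{on }G.\tag{7}
$$
It remains to choose $z$ and $\gamma$.

*False intervention ($y=0$).* If $\widehat\tau=t<\infty$, then
$$
E_t(\widehat\lambda,q)=e^{-td}E_t(\widehat\lambda,\widehat p)\ge e^{-td}/\alpha\ge1/e_0.
$$
Equation (7) with $z=\widehat\lambda$ and $\gamma=e_0$ proves **part (4)**.

*Detection ($y=1$).* Fix $t\in\mathcal W$. Where $h_t=q$, take $z=0$, so that $E_t(z,q)=1=1/e_{1,t}$. Elsewhere $0<h_t<q<1$, and we take
$$
z=\log\frac{h_t(1-q)}{q(1-h_t)}<0,\qquad\text{for which}\qquad\psi_z(q)=\log\frac{1-q}{1-h_t}.
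$$
There, $\widehat\tau>t$ implies $E_t(\widehat\lambda,\widehat p)<1/\alpha$, which means $\widehat\mu_{t,\star}<h_t$. Consequently,
$$
\log E_t(z,q)\ge t\{zh_t-\psi_z(q)\}=t\,\mathrm{kl}(h_t,q)=\log(1/e_{1,t}).
$$
Equation (7) with $\gamma=e_{1,t}$ gives $\mathbb P(\widehat\tau>t\mid\mathbf D_{\mathrm{in}})\le\delta(\beta/2)+e_{1,t}$ on $G$. Since $G$ does not depend on $t$, this proves **part (5)**. ∎
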